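# The error of a hybrid Newton solver for implicit Allen–Cahn steps becomes a soliton

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural hybrid solvers accelerate implicit time-stepping by giving Newton's method a learned initial guess. Their existing analysis bounds the size of the subsequent errors. We ask what these errors look like, and which feature of the guess they remember. We answer both questions for the implicit midpoint rule applied to the Allen–Cahn equation with small interfacial width $\varepsilon$, in up to three dimensions. Matching upper and lower bounds show that the iteration count is determined by the maximum of an explicit pointwise function of the guess. If this maximum is attained at a single nondegenerate point, then after $2\log_2(1/\varepsilon)+O(1)$ iterations the normalised error takes the shape of the ground state of $-\Delta Q+Q=Q^2$. In one dimension this is the Korteweg–de Vries soliton. The soliton persists for all later iterations and travels according to an explicit gradient law. Under a condition on the critical points of the data, the asymptotic error constant of Newton's method is then, to leading order, independent of both the data and the guess.

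## 1. Introduction

We study Newton's method as it is used inside an implicit time-stepper for the Allen–Cahn equation

$$
\partial_t u=\varepsilon^2\Delta u+u-u^3,\qquad x\in\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d,\quad d\in\{1,2,3\}. \tag{1.1}
$$

Every time step requires the solution of a semilinear elliptic problem, and its cost is governed by the number of Newton iterations.

Several authors have reduced this number by learning the initial guess [1, 2, 3, 4]. Jin, Maierhofer, Schratz and Xiang [1] train a convolutional network on the $L^2$ residual of the implicit midpoint rule for (1.1). They show that reducing the initial error by $2^{-n}$ leads to at most $\lceil C_1-\log_2|C_2-n|\rceil$ iterations, and they observe that experiments follow this curve closely. The bound rests on the inequality $\|e_{k+1}\|\le C\|e_k\|^2$. Like the classical mesh-independence theory [5], it does not see the shape of the error $e_k$.

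The closest result in the opposite direction is due to Bose, Hilmarsson and Suri [6]. For finite-dimensional power flow equations, they bound the iteration count from below by a discounted average along the orbit of the normalised error. They leave this orbit undetermined. They also assume that the quadratic part of the Newton map is bounded away from zero on the unit sphere. This fails for (1.1), where a narrow error of unit height has an arbitrarily small image. In addition, the second derivative of the nonlinearity has opposite signs in the two phases, so errors can cancel.

In this work we determine the orbit. Theorem 3.1 identifies the number that governs the iteration count. Theorem 3.2 shows that the error collapses onto a soliton of width $O(\varepsilon)$ and gives its law of motion. Its corollaries give $\|e_k\|_{L^\infty}$ up to a constant factor for every $k$, and an explicit asymptotic error constant. The data may contain both phases, and the guess need not be accurate. To our knowledge, this behaviour of Newton's method has not been noticed before.

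The soliton appears because, on the scale $\varepsilon$, the Newton error obeys $v\mapsto(1-\Delta)^{-1}v^2$. Up to normalisation, this is the iteration that Petviashvili [7] designed for computing solitary waves. Pelinovsky and Stepanyants [8] proved its local convergence. Olson, Shukla, Simpson and Spirn [9] proved subsequential global convergence on bounded domains. We use the spectral picture of [8] and the monotone quantity of [9]. We also borrow the method of moving planes in integral form [10] and the modulation method for solitary waves [11].

Section 2 introduces the iteration and its two limiting forms. Section 3 states and proves the main results, and Section 4 evaluates them in two examples. The auxiliary lemmas are proved in the appendices.

## 2. The hybrid Newton solver and its error

### 2.1. Newton iteration

Fix a time step $0<\tau<2$ and a smooth real state $u=u^n$. In terms of the midpoint $w=(u^n+u^{n+1})/2$, the implicit midpoint rule for (1.1) reads

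$$
-\varepsilon^2\Delta w+aw+w^3=b,\qquad a=\frac2\tau-1>0,\quad b=\frac2\tau u. \tag{2.1}
$$

By strict convexity and elliptic regularity, (2.1) has a unique solution $w_*$, which is smooth. Fix also a smooth initial guess $w_0$, for instance $u$ itself or a prediction by a network. Newton's method is

$$
(-\varepsilon^2\Delta+p_k)w_{k+1}=b+2w_k^3,\qquad p_k=a+3w_k^2 .
$$

By affine invariance, $2w_k-u$ are the Newton iterates for $u^{n+1}$. The error $e_k=w_k-w_*$ satisfies

$$
(-\varepsilon^2\Delta+p_k)e_{k+1}=(3w_*+2e_k)e_k^2=p_k\,\nu(w_*,e_k)\,e_k^2,\qquad \nu(w,e)=\frac{3w+2e}{a+3(w+e)^2}. \tag{2.2}
$$

We write $\|\cdot\|$ for the maximum norm. Constants $c,C>0$ may depend on $d,\tau,u,w_0$, but not on $\varepsilon$ or $k$. The notation $f\asymp g$ means $cg\le f\le Cg$. We often use the maximum principle: if $p>0$ and $(-\varepsilon^2\Delta+p)v=f$ on $\mathbb T^d$, then $\|v\|\le\|f/p\|$.

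### 2.2. The iteration without diffusion

Let $W(x)$ be the real root of $aW+W^3=b(x)$, and put

$$
m=a+3W^2,\qquad \gamma=3W/m .
$$

For $\varepsilon=0$, Newton's method acts at each point separately. Its errors are

$$
E_0=w_0-W,\qquad E_{k+1}=\nu_kE_k^2,\qquad \nu_k=\nu(W,E_k).
$$

**Definition 2.1.** The *rate function* of the initial guess is

$$
\beta(x)=\lim_{k\to\infty}|E_k(x)|^{2^{-k}}=|E_0(x)|\prod_{j\ge0}|\nu_j(x)|^{2^{-j-1}}. \tag{2.3}
$$

We write $\beta_0=\max\beta$.

Where $W\neq0$, this is the modulus of the classical Böttcher function of the scalar Newton map [12]. It can be evaluated without solving a differential equation.

**Lemma 2.1.**

(i) $E_k\to0$ at least geometrically in every $C^r$. The limit (2.3) exists, is upper semicontinuous, and satisfies $\beta_0<1$. On every compact set $K$ we have $\limsup_k\max_K|E_k|^{2^{-k}}\le\max_K\beta$.

(ii) If $\beta(x)>0$, then $W(x)\ne0$. In a neighbourhood of $x$, the function $\beta$ is smooth and, for large $k$,
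$$E_k=g_k\beta^{2^k},\qquad g_{k+1}=\nu_kg_k^2,\qquad g_k\to1/\gamma\ \text{ in every }C^r .$$

(iii) For small $\varepsilon$, we have $\|w_*-W\|+\sup_k\|e_k-E_k\|\le C\varepsilon^2$ and $\|e_{k+1}\|\le C_0\|e_k\|^2$, with a constant $C_0\geq1$.

The proof is in Appendix A.

### 2.3. The iteration on the diffusion scale

For $\xi\in\mathbb T^d$ with $W(\xi)\neq0$, the *coordinate centred at $\xi$* is

$$
y=\sqrt{m(\xi)}\,(x-\xi)/\varepsilon,\qquad x-\xi\in[-\pi,\pi)^d .
$$

In this coordinate, (2.2) becomes

$$
(-\Delta_y+p)e_{k+1}=\gamma(\xi)\,q\,e_k^2,\qquad p=\frac{p_k}{m(\xi)},\quad q=\frac{3w_*+2e_k}{3W(\xi)}. \tag{2.4}
$$

Replacing $p$ and $q$ by $1$ leads to the map $Tv=G(v^2)$, where $G=(1-\Delta)^{-1}$ on $\mathbb R^d$. The kernel of $G$ is a radially decreasing probability density, and it belongs to $L^2$ because $d\le3$.

We use the following classical facts [11, 13, 14, 15].

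* The equation $-\Delta Q+Q=Q^2$ has a positive, radially decreasing solution $Q$. This function and its derivatives are $O(e^{-|y|})$. Every nonzero nonnegative $H^1$ solution is a translate of $Q$.
* The operator $1-\Delta-2Q$ has exactly one negative eigenvalue, which is simple. Its kernel is spanned by $\partial_1Q,\dots,\partial_dQ$.
* Pohozaev's identity gives $\int Q^2=\frac{6-d}{6}\int Q^3$.

The linearisation of $T$ at $Q$ is $\mathcal Lr=2G(Qr)$. It is compact, self-adjoint and nonnegative on $L^2(Q\,dy)$, whose inner product we denote by $\langle\cdot,\cdot\rangle$. It also maps this space boundedly into $L^\infty$.

We have $\mathcal LQ=2Q$ and $\mathcal L\partial_iQ=\partial_iQ$. Let $\Pi$ be the orthogonal projection onto the complement of these $d+1$ functions. By the second fact, $\mathcal L$ has no other eigenfunction with eigenvalue at least $1$. Hence the norm $\theta_0$ of $\Pi\mathcal L$ on $L^2(Q\,dy)$ satisfies $\theta_0<1$.

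## 3. Theoretical results

We treat the iteration count first and the shape of the error second. The proofs follow in the last subsection.

### 3.1. Exact iteration count in terms of the initialisation

Let $M_{\rm iter}$ be the first $k$ with $\|e_k\|\le\mathrm{tol}$.

**Theorem 3.1 (Iteration count).** Suppose that $\nabla u\ne0$ wherever $u=0$. For every $\eta>0$ there are $k_0$ and $\varepsilon_0>0$ such that

$$
\Big|\,\|e_k\|^{2^{-k}}-\beta_0\Big|\le\eta\qquad\text{for all }k\ge k_0,\ \varepsilon<\varepsilon_0 .
$$

In particular, if $\beta_0>0$, then

$$
M_{\rm iter}=\Big\lceil\log_2\frac{\log\mathrm{tol}}{\log\beta_0}+o(1)\Big\rceil
$$

as $\varepsilon$ and $\mathrm{tol}$ tend to zero, with no relation between them.

**Remark 3.1.** Let $w_0=W+\delta F$, with $F$ smooth and $\delta>0$ small. Then $\nu_j=\gamma+O(\delta)$ in $C^2$, uniformly in $j$, and (2.3) gives

$$
\beta=\delta|\gamma F|+O(\delta^2). \tag{3.1}
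$$

This holds uniformly on $\mathbb T^d$, and in $C^2$ on compact subsets of $\{\gamma F\ne0\}$. Taking $\delta=2^{-n}$ shows that the dependence on $n$ in [1, Theorem 3.2] is attained. The sharp value of $C_2$ is $\log_2\|\gamma F\|+O(2^{-n})$. Since $\gamma$ vanishes on the interface $\{u=0\}$, errors there do not contribute at leading order.

### 3.2. Shape of the Newton error

**Assumption 3.1.** We have $\beta_0>0$. This maximum is attained at a single point $x_0$, and the Hessian of $\beta$ at $x_0$ is negative definite.

By (3.1), the assumption holds for small $\delta$ whenever $|\gamma F|$ has a unique maximum which is nondegenerate. For $u\not\equiv0$, this is an open and dense condition on $F$. Some assumption is necessary, because constant data and a constant guess give spatially constant errors. The hypothesis on $\nabla u$ from Theorem 3.1 is not needed in this subsection.

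Let $Q_\xi(x)=Q(y)$, where $y$ is the coordinate centred at $\xi$. Put

$$
\Gamma=\frac{W}{m^{(6-d)/4}},\qquad \kappa_d=\frac{\int Q^3}{6\int Q(\partial_1Q)^2}.
$$

**Theorem 3.2 (The error is a travelling soliton).** Suppose that Assumption 3.1 holds, and fix $\theta\in(\theta_0,1)$. There is an integer $J$ such that the following holds for all small $\varepsilon$. For every
$$k\ge k_\varepsilon:=\lceil2\log_2(1/\varepsilon)\rceil+J$$
there are an amplitude $A_k\ne0$ and a centre $\xi_k$, with $|W(\xi_k)|\ge c$, such that

$$
\big\|e_k/A_k-Q_{\xi_k}\big\|\le C(\varepsilon+\theta^{k-k_\varepsilon}), \tag{3.2}
$$

$$
\frac{\|e_{k+1}\|}{\|e_k\|^2}=\frac{|\gamma(\xi_k)|}{Q(0)}+O(\varepsilon+\theta^{k-k_\varepsilon}). \tag{3.3}
$$

The centres start from $\xi_{k_\varepsilon}=x_0+O(\varepsilon)$ and move by

$$
\xi_{k+1}-\xi_k=\varepsilon^2\,\frac{\kappa_d}{m(\xi_k)}\,\nabla\log|\Gamma|(\xi_k)+O(\varepsilon^3+\varepsilon\theta^{k-k_\varepsilon}). \tag{3.4}
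$$

Up to a constant, $\Gamma^{-2}$ is the ground energy function that locates stationary spikes of semiclassical Schrödinger equations [16]. Here it drives the motion of the error.

The first consequence sharpens Theorem 3.1. Let $B=-\Delta\log\beta(x_0)/m(x_0)>0$.

**Corollary 3.1.** Under Assumption 3.1, for each small $\varepsilon$ there is a number $\Lambda_\varepsilon$ such that

$$
\|e_k\|\asymp\Lambda_\varepsilon^{2^k}\ \text{ for all }k\ge0,\qquad \log\Lambda_\varepsilon=\log\beta_0-2B\varepsilon^2\log_2(1/\varepsilon)+O(\varepsilon^2).
$$

The second consequence says where the soliton goes. As a function of $|W|$, the quantity $|\Gamma|$ is largest at

$$
W_c=\sqrt{\frac{2a}{3(4-d)}} .
$$

**Corollary 3.2 (A universal error constant).** Suppose that Assumption 3.1 holds. Suppose also that $\nabla u\ne0$ wherever $|W|$ lies in the closed interval with endpoints $|W(x_0)|$ and $W_c$. Then, for small $\varepsilon$ and all $k\ge C\varepsilon^{-2}\log(1/\varepsilon)$,

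$$
|W(\xi_k)|=W_c+O(\varepsilon),\qquad \frac{\|e_{k+1}\|}{\|e_k\|^2}=\frac{\sqrt{6(4-d)}}{(6-d)\,Q(0)}\sqrt{\frac{\tau}{2-\tau}}+O(\varepsilon).
$$

### 3.3. Proof of the main theorems

The problem is invariant under $(u,w_0)\mapsto(-u,-w_0)$. Whenever $\beta_0>0$, we may therefore assume that $W>0$ at a chosen maximum point $x_0$ of $\beta$.

**Proof of Theorem 3.1.** We prove the estimate with $4\eta$ in place of $\eta$.

*Step 1: upper bound.* By Lemma 2.1, we have $C_0\|e_{k_0}\|\le(\beta_0+\eta)^{2^{k_0}}$ for any large fixed $k_0$ and small $\varepsilon$. The quadratic estimate then gives $\|e_k\|\le(\beta_0+\eta)^{2^k}$ for all $k\ge k_0$. This settles the case $\beta_0=0$. From now on let $\beta_0>0$, and take $\eta$ so small that $(\beta_0+\eta)^2<\beta_0-\eta$.

*Step 2: lower bound for the early iterations.* Choose a small closed ball around $x_0$ on which $W>0$ and $\beta\ge\beta_0-\eta/2$. Let $4c_1$ be the minimum of $\gamma$ on this ball, and put $\lambda_k=c_1^{-1}(\beta_0-\eta)^{2^k}$. For large $k_0$ and small $\varepsilon$, Lemma 2.1 gives $e_{k_0}\ge\lambda_{k_0}$ on the ball. It also gives $\nu(w_*,e_k)\ge2c_1$ there for all $k\ge k_0$.

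Suppose that $e_k\ge\lambda_k$ on a concentric ball of radius $\rho$. There the function $v=2\lambda_{k+1}-e_{k+1}$ satisfies $(-\varepsilon^2\Delta+p_k)v\le0$ and $v\le C$. Compare $v$ with a multiple of the supersolution $\sum_i\cosh(\sqrt a\,(x_i-x_i')/\varepsilon)$ on the ball of radius $\sqrt\varepsilon$ around a point $x'$. This gives $v\le Ce^{-c/\sqrt\varepsilon}$ on the concentric ball of radius $\rho-\sqrt\varepsilon$.

Let $n$ be the first integer with $2^n\ge(\log\varepsilon)^2$. For $k<n$ we have $Ce^{-c/\sqrt\varepsilon}\le\lambda_{k+1}$, and $n\sqrt\varepsilon\to0$. By induction, $e_k\ge\lambda_k$ on a fixed ball for $k_0\le k\le n$.

*Step 3: cancellation between the phases is limited.* Put

$$
X_k=\|w_*e_k\|_{L^2},\qquad Y_k=\|e_k\|_{H^2},\qquad Z_k=X_k^2/Y_k .
$$

Equation (2.1) and Lemma 2.1(iii) show that $\Delta w_*$ is bounded. By interpolation, $\nabla w_*\to\nabla W$ uniformly. The hypothesis on $u$ therefore gives $w_*^2+|\nabla w_*|^2\ge c$. Integrating by parts,

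$$
\int e_k^2|\nabla w_*|^2=-\int w_*e_k\,(2\nabla e_k\cdot\nabla w_*+e_k\Delta w_*).
$$

Hence $\|e_k\|_{L^2}^2\le CX_k\|e_k\|_{H^1}$. Since $\|e_k\|_{H^1}^2\le C\|e_k\|_{L^2}Y_k$, we obtain

$$
\|e_k\|_{L^2}^3\le CX_k^2Y_k. \tag{3.5}
$$

Suppose that

$$
Y_k^2\le\varepsilon X_k,\qquad 0<Y_k\le\varepsilon^6. \tag{3.6}
$$

The $H^2$ estimate for (2.2) and the embedding $H^2\subset L^\infty$ give
$$Y_{k+1}\le C\varepsilon^{-2}(X_kY_k+Y_k^3)\le C\varepsilon^{-2}X_kY_k .$$
Testing (2.2) with $w_*$ gives
$$C\|e_{k+1}\|_{L^2}\ge3X_k^2-CX_kY_k^2\ge X_k^2 .$$
By (3.5), it follows that $X_{k+1}^2Y_{k+1}\ge cX_k^6$. Consequently

$$
Z_{k+1}\ge\frac{cX_k^6}{Y_{k+1}^2}\ge\varepsilon^5Z_k^2,\qquad \frac{Y_{k+1}^4}{X_{k+1}^2}\le\frac{CY_{k+1}^5}{X_k^6}\le C\varepsilon^{-9}Y_k^3\le\varepsilon^2 .
$$

Also $0<Y_{k+1}\le C\varepsilon^{-2}Y_k^2\le\varepsilon^6$. Thus (3.6) passes from $k$ to $k+1$.

Steps 1 and 2, together with (2.2), give $X_n\ge c(\beta_0-\eta)^{2^n}$ and $Y_n\le C\varepsilon^{-2}(\beta_0+\eta)^{2^n}$. Since $2^n\ge(\log\varepsilon)^2$, condition (3.6) holds at $k=n$. Finally, $\|e_k\|\ge cX_k\ge cZ_k\ge\varepsilon^5Z_k$. So for all $k\ge n$,

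$$
\|e_k\|^{2^{-k}}\ge(\varepsilon^5Z_n)^{2^{-n}}\ge\frac{(\beta_0-\eta)^2}{\beta_0+\eta}-o(1)\ge\beta_0-4\eta .
$$

The formula for $M_{\rm iter}$ follows, because $\|e_k\|\ge|E_k(x_0)|-C\varepsilon^2$ is bounded below for $k<k_0$. ∎

The proof of Theorem 3.2 uses three lemmas, all under Assumption 3.1. They describe how the error narrows, how it reaches the soliton, and how the soliton moves.

Fix a small closed ball $U$ centred at $x_0$. Extend $\varphi=\log(\beta_0/\beta)$ from $U$ to a smooth function on $\mathbb T^d$ that is positive away from $x_0$. Then $\varphi\asymp|x-x_0|^2$ and $|\nabla\varphi|^2\le C\varphi$. For large $k$, extend $g_k$ from $U$ to positive smooth functions with $\log g_k$ bounded in $C^2$. Put

$$
s_k=2^k\varepsilon^2,\qquad z_k=e_k\big/\big(g_k\beta_0^{2^k}\big).
$$

**Lemma 3.1.** There are constants $k_1,L,L'$ and $\bar s\in(0,1)$, with $L\bar s\le\frac12$, such that the following holds. Define

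$$
t_k^\pm=2^k(1\mp Ls_k),\qquad \log\alpha_k^\pm=-Bks_k\pm L'(s_k-\varepsilon^2+s_k^2).
$$

If $\varepsilon$ is small, $k\ge k_1$ and $s_k\le\bar s$, then

$$
|z_k|\le\frac{\alpha_k^+}{1+t_k^+\varphi}\ \text{ on }\mathbb T^d,\qquad z_k\ge\alpha_k^-(1-t_k^-\varphi)\ \text{ on }U .
$$

Let $\ell$ be the largest $k$ with $s_k\le\bar s$, so that $\ell=2\log_2(1/\varepsilon)+O(1)$. Lemma 3.1 gives

$$
\|e_k\|\asymp\beta_0^{2^k}e^{-Bks_k}\qquad(k_1\le k\le\ell). \tag{3.7}
$$

It also shows that the error has width comparable to $2^{-k/2}$ in this range. The onset $k_\varepsilon$ in Theorem 3.2 is therefore sharp up to an additive constant.

**Lemma 3.2.** For every $\eta>0$ there is an integer $J$ such that, for all small $\varepsilon$, some $k_*\in[\ell,\ell+J]$ and $A>0$ satisfy $\|e_{k_*}/A-Q_{x_0}\|\le\eta$. Moreover, $\|e_{k+1}\|\ge c_J\|e_k\|^2$ for $\ell\le k\le\ell+J$, where $c_J>0$.

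In the next lemma, remainders defined on a rescaled cube are extended by zero to $\mathbb R^d$.

**Lemma 3.3.** Let $K\subset\{W>0\}$ be compact. Suppose that $\|e_k\|\le\varepsilon^2$, and that $e_k=A(Q+r)$ in the coordinate centred at $\xi\in K$, with $A>0$. If $\delta=\varepsilon+\|r\|$ is small enough, then $e_{k+1}=A'(Q+r')$ in the coordinate centred at a point $\xi'$, where

$$
A'=\gamma(\xi)A^2(1+O(\delta)),\qquad \|r'-\Pi\mathcal Lr\|\le C(\varepsilon+\delta^2),\qquad |\langle r',\nabla Q\rangle|\le C\delta^2,
$$

$$
\xi'-\xi=\varepsilon^2\frac{\kappa_d}{m(\xi)}\nabla\log\Gamma(\xi)+O\big(\varepsilon\,|\langle r,\nabla Q\rangle|\big).
$$

The constants may depend on $K$.

These lemmas are proved in Appendices B, C and D.

**Proof of Theorem 3.2.** Fix $\theta_1\in(\theta_0,\theta)$. Since $\mathcal L$ maps $L^2(Q\,dy)$ into $L^\infty$, we have $\|(\Pi\mathcal L)^nr\|\le C\theta_0^{n-1}\|r\|$ for $n\ge1$. Hence

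$$
\|r\|_*=\sum_{n\ge0}\theta_1^{-n}\|(\Pi\mathcal L)^nr\|
$$

is equivalent to the maximum norm, and $\|\Pi\mathcal Lr\|_*\le\theta_1\|r\|_*$.

By Sard's theorem, $\Gamma$ has a regular value $c_*\in(0,\Gamma(x_0))$. Let $K=\{\Gamma\ge c_*\}$, and fix $\eta>0$ small compared with the constants of Lemma 3.3. Lemma 3.2 provides $k_*\le\ell+J\le k_\varepsilon$ and a decomposition of $e_{k_*}$ with centre $\xi_{k_*}=x_0$ and remainder $\|r_{k_*}\|_*\le\eta$. By (3.7) and Lemma 2.1(iii), $\|e_k\|\le\varepsilon^2$ for all $k\ge\ell$.

As long as $\xi_k\in K$ and $\|r_k\|_*\le2\eta$, Lemma 3.3 defines the next decomposition, and

$$
\|r_{k+1}\|_*\le\theta_1\|r_k\|_*+C\|r_k\|_*^2+C\varepsilon\le\theta\|r_k\|_*+C\varepsilon .
$$

Thus $\|r_k\|_*\le\eta\theta^{k-k_*}+C\varepsilon\le2\eta$. The lemma then also gives $|\langle r_k,\nabla Q\rangle|\le C(\varepsilon^2+\theta^{k-k_*})$. Since $\|e_k\|=A_k(Q(0)+O(\|r_k\|))$, we obtain (3.2)–(3.4), even with $k_*$ in place of $k_\varepsilon$, for as long as $\xi_k\in K$.

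It remains to show that the centre never leaves $K$. After $O(\log(1/\varepsilon))$ steps we have $\theta^{k-k_*}\le\varepsilon^2$. During these steps the centre moves by $O(\varepsilon)$ in total, so it stays in $K$. Afterwards each step has length $O(\varepsilon^2)$, and the error term in (3.4) is $O(\varepsilon^3)$. In a fixed neighbourhood of $\{\Gamma=c_*\}$ we have $|\nabla\Gamma|\ge c$, so there

$$
\Gamma(\xi_{k+1})-\Gamma(\xi_k)\ge c\varepsilon^2-C\varepsilon^3>0 .
$$

Hence $\xi_k\in K$ for all $k\ge k_*$. ∎

**Proof of Corollary 3.1.** We claim that $\|e_{k+1}\|\asymp\|e_k\|^2$ for all $k$. The upper bound is Lemma 2.1(iii). For $k<k_1$, the lower bound follows from $\|e_{k+1}\|\ge|E_{k+1}(x_0)|-C\varepsilon^2$. It follows from (3.7) for $k_1\le k<\ell$, from Lemma 3.2 for $\ell\le k<k_*$, and from the preceding proof for $k\ge k_*$.

Summing the differences of $2^{-k}\log\|e_k\|$ shows that this sequence has a limit $\log\Lambda_\varepsilon$, and that it lies within $C2^{-k}$ of this limit. This is the first assertion. The second follows by taking $k=\ell$ in (3.7). ∎

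**Proof of Corollary 3.2.** Differentiation gives

$$
\nabla\log\Gamma=\frac{a\,(1-W^2/W_c^2)}{Wm}\,\nabla W,\qquad \nabla W=\frac{2\nabla u}{\tau m}.
$$

Enlarge the interval in the statement slightly to a compact interval $I\subset(0,\infty)$ such that $|\nabla W|\ge c$ on $W^{-1}(I)$. Put $\omega_k=W(\xi_k)-W_c$. After the first $O(\log(1/\varepsilon))$ steps, and while $W(\xi_k)\in I$, formula (3.4) gives

$$
\omega_{k+1}=(1-\varepsilon^2\lambda_k)\omega_k+O(\varepsilon^3)\qquad\text{with }\lambda_k\asymp1 .
$$

Therefore $\omega_k=(W(x_0)-W_c)\prod_j(1-\varepsilon^2\lambda_j)+O(\varepsilon)$, where the product runs over the steps taken in this regime. So $W(\xi_k)$ stays in $I$, and $\omega_k=O(\varepsilon)$ once $k\ge C\varepsilon^{-2}\log(1/\varepsilon)$. At $W=W_c$ we have $\gamma=\sqrt{6(4-d)/a}\,/(6-d)$. Substituting this in (3.3) completes the proof. ∎

## 4. Examples and evaluation

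Both examples are analytical. We report no numerical experiments.

### 4.1. Constants in one dimension

For $d=1$ we have $Q(y)=\frac32\operatorname{sech}^2(y/2)$, with $\int Q^3=\frac{36}5$ and $\int Q(Q')^2=\frac{36}{35}$. Hence $\kappa_1=\frac76$. The eigenvalue problem for $\mathcal L$ is of Pöschl–Teller type, with eigenvalues $12/((n+2)(n+3))$ for $n\ge0$. Thus $\theta_0=\frac35$.

Take $\tau=1$ and $u=\sin x$. Then $W+W^3=2\sin x$ and $W_c=\sqrt2/3$, and the only critical values of $W$ are $\pm1$. Consider any guess that satisfies Assumption 3.1 with $x_0\ne\pm\pi/2$. Its error becomes a $\operatorname{sech}^2$ pulse at $x_0$ and then travels until

$$
|\sin\xi_k|=\frac{11\sqrt2}{54}+O(\varepsilon),\qquad \frac{\|e_{k+1}\|}{\|e_k\|^2}=\frac{2\sqrt2}5+O(\varepsilon).
$$

For comparison, the iteration with $\varepsilon=0$ has the error constant $|\gamma(x_0)|$ at $x_0$, which depends on the guess. Arbitrarily weak diffusion removes this dependence.

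### 4.2. A small loss need not save iterations

The scheme-informed loss of [1] is the squared $L^2$ norm of $\tau(-\varepsilon^2\Delta w_0+aw_0+w_0^3-b)$. Let $F\ge0$ be a smooth, compactly supported bump whose unique maximum is at the origin and is nondegenerate. Choose $x_1$ with $W(x_1)\ne0$, and put

$$
w_0=W+\delta F\big((x-x_1)/\rho\big).
$$

The expansion (3.1), applied in the variable $(x-x_1)/\rho$, shows that Assumption 3.1 holds for all small $\delta$ and $\rho$.

Fix $\delta$. In the limit $\varepsilon\to0$ the loss is $O(\rho^d)$. On the other hand $\beta_0\ge\beta(x_1)>0$, and $\beta(x_1)$ does not depend on $\rho$. By Corollary 3.1, shrinking $\rho$ makes the loss arbitrarily small while the limiting rate stays at least $\beta(x_1)$.

## 5. Conclusions and Discussions

To leading order, Newton's method remembers two things about a smooth initial guess that satisfies Assumption 3.1. The maximum of its rate function fixes the iteration count, and the location of that maximum fixes where the soliton forms. The shape of the error and its law of motion do not depend on the guess. Since $\beta$ is computed pointwise from the data and the guess, $\max\beta$ is a natural training objective that needs no labelled solutions.

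The results have two main limitations. First, they concern the spatially continuous periodic problem, with data and guess fixed as $\varepsilon\to0$. They do not cover meshes whose spacing is comparable to $\varepsilon$. Second, a smooth error has size $e^{-c/\varepsilon^2}$ by the time it becomes a soliton. For small $\varepsilon$, observing this stage therefore requires extended precision, or iterating (2.2) with the amplitude stored separately. The estimate in Corollary 3.1 holds from the first iteration onwards.

Two questions remain open here. One is the shape of the error on a mesh with spacing comparable to $\varepsilon$, where the lattice may pin the soliton. The other is the behaviour at the critical step $\tau=2$, which appears in the experiments of [1]. There $W_c=0$, so (3.4) formally drives the error into the interface.

## Appendix A. Proof of Lemma 2.1

(i) The pointwise iterates $W_k=W+E_k$ satisfy $W_{k+1}=\mathcal N(W_k)$, where $\mathcal N(w)=(b+2w^3)/(a+3w^2)$. Fix $x$, and assume by symmetry that $W(x)\ge0$. If $W_k\ge-W/2$, then $\nu_k\ge0$, so $W_{k+1}\ge W$. From then on the iterates decrease to $W$, because $aw+w^3$ is increasing and convex on $[0,\infty)$. If $W_k<-W/2$, then $W_{k+1}\ge\frac23W_k$. This case can persist only if $W_k\to0=W$. Hence $E_k\to0$ pointwise.

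Choose $C_0\ge1$ with $|\nu(w,e)|\le C_0$ for $|w|\le\|W\|+1$ and all real $e$. The continuous functions $(C_0|E_k|)^{2^{-k}}$ are nonincreasing in $k$, and their limit is $\beta$. So $\beta$ is upper semicontinuous, and it is less than $1$ everywhere. By compactness, their maxima over any compact set $K$ decrease to $\max_K\beta$. In particular, $\|E_k\|\to0$. The standard product and composition estimates give
$$\|E_{k+1}\|_{C^r}\le C_r\|E_k\|\,\|E_k\|_{C^r},$$
and convergence in $C^r$ follows.

(ii) If $W(x)=0$, then $|E_{k+1}(x)|\le C|E_k(x)|^3$, and so $\beta(x)=0$. Suppose that $\beta(x)>0$ and, say, $W(x)>0$. Then $E_k(x)\ne0$ for all $k$. Since $\nu_k\to\gamma$ uniformly, there is a neighbourhood of $x$ on which $\nu_k\ge c$ and $E_k>0$ for all large $k$. There (2.3) gives $E_k=g_k\beta^{2^k}$, with

$$
\log g_k=-\sum_{j\ge0}2^{-j-1}\log\nu_{k+j}.
$$

The claims follow from this formula and (i).

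(iii) We have

$$
(-\varepsilon^2\Delta+a+w_*^2+w_*W+W^2)(w_*-W)=\varepsilon^2\Delta W,
$$

$$
(-\varepsilon^2\Delta+p_k)(w_{k+1}-W_{k+1})=p_k\big(\mathcal N(w_k)-\mathcal N(W_k)\big)+\varepsilon^2\Delta W_{k+1}.
$$

The maximum principle gives $\|w_*-W\|\le C\varepsilon^2$ and

$$
\|w_{k+1}-W_{k+1}\|\le\|\mathcal N(w_k)-\mathcal N(W_k)\|+C\varepsilon^2 .
$$

The map $\mathcal N$ is globally Lipschitz in $w$, which controls any fixed number of steps. Its Lipschitz constant is at most $\frac12$ in a uniform neighbourhood of $W$, which controls all later steps. The quadratic estimate is the maximum principle applied to (2.2). ∎

## Appendix B. Proof of Lemma 3.1

Equation (2.2) becomes

$$
(1-\varepsilon^2D_k)z_{k+1}=\rho_kz_k^2,\qquad D_kz=\frac{\Delta(g_{k+1}z)}{p_kg_{k+1}},\qquad \rho_k=\frac{\nu(w_*,e_k)\,g_k^2}{g_{k+1}} .
$$

The operator $1-\varepsilon^2D_k$ obeys the comparison principle. By Lemma 2.1, $|\rho_k|\le C_1$ on $\mathbb T^d$ and $|\rho_k-1|\le C_1\varepsilon^2$ on $U$. We choose the constants in the order $C_1,L,k_1,L',\bar s$.

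*The barriers.* Put $\psi_t=(1+t\varphi)^{-1}$ and $\chi_t=1-t\varphi$. Direct differentiation gives

$$
D_k\psi_t=-tB_k\psi_t^2+\frac{2t^2|\nabla\varphi|^2}{p_k}\psi_t^3+O(\psi_t),\qquad D_k\chi_t=-tB_k+O(1+t\varphi),
$$

where $B_k=(\Delta\varphi+2\nabla\log g_{k+1}\cdot\nabla\varphi)/p_k$.

For $s_k\le1$, Lemma 2.1 gives $B_k=B+O(\sqrt\varphi+2^{-k})$. If $2^k\le t\le2^{k+2}$, it follows that $tB_k=tB+O(1+t^2\varphi)$. Now use $1-\psi_t=t\varphi\psi_t$ and $|\nabla\varphi|^2\le C\varphi$. After enlarging $C_1$, we obtain for small $s_k$

$$
(1-\varepsilon^2D_k)\psi_t\ge(1+B\varepsilon^2t-C_1\varepsilon^2)\,(1-C_1s_kt\varphi\psi_t)\,\psi_t, \tag{B.1}
$$

$$
(1-\varepsilon^2D_k)\chi_t\le(1+B\varepsilon^2t+C_1\varepsilon^2)\,\big(1-(1-C_1s_k)t\varphi\big)_+ . \tag{B.2}
$$

Take $L=2C_1$ and suppose that $s_{k+1}\le\bar s$. By definition, $\pm(2t_k^\pm-t_{k+1}^\pm)=2^{k+1}Ls_k$.

For $t=t_{k+1}^+$ we have $2t_k^+-t\ge2C_1s_kt$ and $\psi_{2t_k^+}\ge\frac12\psi_t$. Therefore

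$$
\psi_{t_k^+}^2\le\psi_{2t_k^+}=\big(1-(2t_k^+-t)\varphi\psi_{2t_k^+}\big)\psi_t\le(1-C_1s_kt\varphi\psi_t)\,\psi_t. \tag{B.3}
$$

For $t=t_{k+1}^-$ we have $(1-C_1s_k)t\ge2t_k^-$. Therefore

$$
\big(1-(1-C_1s_k)t\varphi\big)_+\le(\chi_{t_k^-})_+^2. \tag{B.4}
$$

At $t=t_{k+1}^\pm$, the first factors on the right of (B.1) and (B.2) have logarithm $Bs_{k+1}+O(\varepsilon^2+s_k^2)$. The amplitudes satisfy

$$
\log\alpha_{k+1}^\pm-2\log\alpha_k^\pm=-Bs_{k+1}\pm L'(\varepsilon^2+2s_k^2).
$$

For large $L'$, the estimates (B.1)–(B.4) therefore yield on $U$

$$
(1-\varepsilon^2D_k)\big(\alpha_{k+1}^+\psi_{t_{k+1}^+}\big)\ge|\rho_k|\big(\alpha_k^+\psi_{t_k^+}\big)^2, \tag{B.5}
$$

$$
(1-\varepsilon^2D_k)\big(\alpha_{k+1}^-\chi_{t_{k+1}^-}\big)\le\rho_k\big(\alpha_k^-\chi_{t_k^-}\big)_+^2. \tag{B.6}
$$

Inequality (B.5) also holds outside $U$ if $k_1$ is large. Indeed, its left side is at least $\frac12(\alpha_k^+)^2\psi_{t_{k+1}^+}$, while $\psi_{t_k^+}^2\le C2^{-k}\psi_{t_{k+1}^+}$ outside $U$.

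*The initial step.* On $U$ we have $E_k/(g_k\beta_0^{2^k})=e^{-2^k\varphi}$, which lies between $(\chi_{2^k})_+$ and $\psi_{2^k}$. Outside $U$, Lemma 2.1(i) gives $|E_k|\le(\beta')^{2^k}$ for some $\beta'<\beta_0$ and all large $k$. So $|E_k|/(g_k\beta_0^{2^k})\le\psi_{2^k}$ everywhere when $k=k_1$ is large. Replacing $E_{k_1}$ by $e_{k_1}$ costs $O(\varepsilon^2)$, which $\alpha_{k_1}^\pm$ absorb if $L'$ is large.

*The induction.* Assume both bounds at step $k$. Comparison on $\mathbb T^d$, using (B.5), gives the upper bound for $\pm z_{k+1}$. For small $\bar s$ we have $\alpha_{k+1}^+\le2\alpha_{k+1}^-$. For large $k_1$ we have $\chi_{t_{k+1}^-}\le-2$ on $\partial U$. Hence
$$\alpha_{k+1}^-\chi_{t_{k+1}^-}\le-\alpha_{k+1}^+\le z_{k+1}\quad\text{on }\partial U .$$
Comparison on $U$, using (B.6), gives the lower bound. ∎

## Appendix C. Proof of Lemma 3.2

We work in the coordinate centred at $x_0$. Put $\mu=\beta_0e^{-B\ell\varepsilon^2}$ and $v_k=\gamma(x_0)e_k/\mu^{2^k}$. By (2.4),

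$$
(-\Delta+p)v_{k+1}=qv_k^2. \tag{C.1}
$$

Here $p\ge c$, and $p,q$ are bounded. For $k=\ell+j$ with $j\in\mathbb Z$ fixed, both tend to $1$ locally uniformly as $\varepsilon\to0$. Take any sequence $\varepsilon\to0$, and pass to a subsequence along which $s_\ell\to\sigma\in[\bar s/2,\bar s]$.

*Step 1: a limiting orbit.* For each $j$, the functions $v_{\ell+j}$ are uniformly bounded. This follows from Lemma 3.1 for $j\le0$, and then from (C.1) for $j>0$. By (C.1) their Laplacians are bounded too. Along a diagonal subsequence they converge locally uniformly to bounded functions $V_j$ with

$$
V_{j+1}=TV_j\ge0\qquad(j\in\mathbb Z).
$$

We have $|\Delta_x\psi_t|\le Ct\psi_t$. For $t=c\varepsilon^{-2}$ with $c$ small, this gives $(-\varepsilon^2\Delta_x+p_k)\psi_t\ge\frac a2\psi_t$. Moreover, $\psi_t\asymp(1+|y|^2)^{-1}$. Starting from Lemma 3.1 at $k=\ell$, comparison yields

$$
|v_{\ell+j}|\le C_j(1+|y|^2)^{-1}\qquad(j\ge0).
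$$

For $j\ge0$, the convergence is therefore uniform on the whole rescaled cube, and $V_{j+1}\in H^2(\mathbb R^d)$.

Let $P(y)=y\cdot D^2\varphi(x_0)y/(2m(x_0))$ and $\sigma_j=2^j\sigma$. Then $2^{\ell+j}\varphi\to\sigma_jP$ and $\gamma(x_0)g_{\ell+j}\to1$ locally uniformly. We pass to the limit in Lemma 3.1 and use $(1+t)^{-1}\le1-t+t^2$. For $j\le0$ this gives

$$
\big|e^{-B|j|\sigma_j}V_j-1+\sigma_jP\big|\le C(2^j+4^j|y|^4),\qquad \log\|V_j\|\le C(1+|j|)2^j. \tag{C.2}
$$

It also gives $V_0(0)>0$, so every $V_j$ is nonzero. Since the original sequence was arbitrary, the last assertion of the lemma follows.

*Step 2: the orbit is symmetric.* Rotate the coordinates so that $P$ is diagonal. Let $H=\{\pm y_i>\lambda\}$ with $\lambda\ge0$, and let $y^*$ be the reflection of $y$ in $\partial H$. On $H$ we have $P(y^*)\le P(y)$ and $|y^*|\le|y|$. Put

$$
\Theta_j(y)=\big(V_j(y)-V_j(y^*)\big)_+,\qquad y\in H .
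$$

By (C.2), $\Theta_j\le C(2^j+4^j|y|^4)$ for $j\le0$.

Let $G_H$ denote $G$ acting on odd extensions from $H$. Because the kernel of $G$ is radially decreasing, the kernel of $G_H$ lies between $0$ and that of $G$. From $V_{j+1}=G(V_j^2)$ we get

$$
\Theta_{j+1}\le2\|V_j\|\,G_H\Theta_j. \tag{C.3}
$$

The products $\prod_{-n\le j<0}\|V_j\|$ are bounded by (C.2). Iterating (C.3) from $j=-n$ gives

$$
\Theta_0(y)\le C\,(G_H^n1)(y)+C2^{-n}\big(G^n|\cdot|^4\big)(y).
$$

For fixed $y$, the second term is $O(n^22^{-n})$. The quantity $(G_H^n1)(y)$ is the probability that a sum of $n$ independent variables with density $\frac12e^{-|t|}$ has modulus less than $\operatorname{dist}(y,\partial H)$. It tends to zero by the central limit theorem.

Hence $\Theta_0=0$, and (C.3) gives $\Theta_j=0$ for all $j\ge0$. As $H$ was arbitrary, these $V_j$ are even in each $y_i$ and nonincreasing in $|y_i|$.

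*Step 3: the orbit approaches $Q$.* We use the monotonicity of the Sobolev quotient from [9]. For $j\ge1$ put

$$
f_j=V_j/\|V_j\|_{H^1},\qquad S_j=\int f_j^3,\qquad R_j=\|Tf_j\|_{H^1}.
$$

Then $R_j(1-\Delta)f_{j+1}=f_j^2$. Testing with $f_j$ and with $f_{j+1}$, and using Young's inequality, we find

$$
S_j=R_j\Big(1-\tfrac12\|f_{j+1}-f_j\|_{H^1}^2\Big),\qquad R_j=\int f_j^2f_{j+1}\le\tfrac23S_j+\tfrac13S_{j+1}.
$$

So $S_j\le R_j\le S_{j+1}$. By Sobolev's inequality, both sequences converge to the same finite limit $S>0$. Consequently $\|f_{j+1}-f_j\|_{H^1}\to0$.

The embedding $H^1\subset L^4$ shows that $f_j$ is bounded in $H^2$. A subsequence thus converges locally uniformly to some $f\in H^2$ with $f\ge0$ and $S(1-\Delta)f=f^2$. By Step 2, $f_j(0)=\|f_j\|\ge S_j$. Hence $f$ is nonzero and has its maximum at the origin, and uniqueness of the ground state gives $f=SQ$. The convergence is uniform on $\mathbb R^d$, because by Step 2 the values of $f_j$ outside a centred cube are bounded by its values on the boundary of that cube.

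*Conclusion.* If the first assertion of the lemma failed, there would be a sequence $\varepsilon_n\to0$ for which no $k\in[\ell,\ell+n]$ has the required property. Apply Steps 1–3 to this sequence. They give a fixed $j$ and $A>0$ with $\|V_j/A-Q\|<\eta/2$. The uniform convergence of $v_{\ell+j}$ to $V_j$ then gives a contradiction. ∎

## Appendix D. Proof of Lemma 3.3

By (2.4), the function $v=e_{k+1}/(\gamma(\xi)A^2)$ solves $(-\Delta+p)v=q(Q+r)^2$ on the rescaled torus. Here $p\ge c$, and $p,q$ are bounded. Both $w_k$ and $w_*$ equal $W+O(\varepsilon^2)$, so Taylor's formula gives

$$
p=1+\varepsilon\,\mathbf p\cdot y+O\big(\varepsilon^2(1+|y|^2)\big),\qquad q=1+\varepsilon\,\mathbf q\cdot y+O\big(\varepsilon^2(1+|y|^2)\big).
$$

The vectors $\mathbf p=m^{-1/2}\nabla\log m$ and $\mathbf q=m^{-1/2}\nabla\log W$ are evaluated at $\xi$. Put

$$
h=G\big[(\mathbf q\cdot y)Q^2-(\mathbf p\cdot y)Q\big],\qquad f=\mathcal Lr+\varepsilon h .
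$$

The kernel of $G$ and its gradient are integrable against $e^{|y|/2}$. Hence $|f|+|\nabla f|\le C\delta e^{-|y|/2}$. On the rescaled cube,

$$
\begin{aligned}
(-\Delta+p)(Q+f)-q(Q+r)^2={}&(p-1-\varepsilon\mathbf p\cdot y)Q-(q-1-\varepsilon\mathbf q\cdot y)Q^2\\
&+(p-1)f-2(q-1)Qr-qr^2 .
\end{aligned}
$$

Every term on the right is $O(\delta^2)$, uniformly in $y$. Cutting off $Q+f$ near the boundary of the cube makes it periodic, at the cost of an error $O(e^{-c/\varepsilon})$. The maximum principle now gives $v=Q+f+O(\delta^2)$.

Decompose $f=\lambda Q-\zeta\cdot\nabla Q+\Pi f$, where $\lambda$ and $\zeta$ are $O(\delta)$. Since $\nabla\Pi f=O(\delta)$,

$$
v(y)=(1+\lambda)\,(Q+\Pi f)(y-\zeta)+O(\delta^2).
$$

Set $A'=(1+\lambda)\gamma(\xi)A^2$ and $\xi'=\xi+\varepsilon\zeta/\sqrt{m(\xi)}$. The coordinate centred at $\xi'$ is $y'=(1+O(\varepsilon\delta))(y-\zeta)$, except near the boundary of the cube, where $Q$ and $\Pi f$ are exponentially small. Because $|y|\,|\nabla(Q+\Pi f)|$ is bounded, this dilation changes $Q+\Pi f$ by $O(\varepsilon\delta)$. Therefore

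$$
r'=\Pi\mathcal Lr+\varepsilon\Pi h+O(\delta^2)\quad\text{in }L^\infty(\mathbb R^d).
$$

This proves the estimates for $A'$ and $r'$.

It remains to compute $\zeta$. Since $\mathcal L$ is self-adjoint and fixes $\partial_iQ$,

$$
\zeta_i=-\frac{\langle r,\partial_iQ\rangle+\varepsilon\langle h,\partial_iQ\rangle}{\langle\partial_1Q,\partial_1Q\rangle}.
$$

The identity $G(Q\,\partial_iQ)=\frac12\partial_iQ$, integration by parts and Pohozaev's identity give

$$
\langle h,\partial_iQ\rangle=-\frac{\mathbf q_i}6\int Q^3+\frac{\mathbf p_i}4\int Q^2=-\frac16\Big(\mathbf q_i-\frac{6-d}4\,\mathbf p_i\Big)\int Q^3 .
$$

Finally, $\mathbf q-\frac{6-d}4\mathbf p=m^{-1/2}\nabla\log\Gamma$ at $\xi$. This gives the formula for $\xi'-\xi$. ∎

## References

[1] T. Jin, G. Maierhofer, K. Schratz, Y. Xiang, A fast neural hybrid Newton solver adapted to implicit methods for nonlinear dynamics, arXiv:2407.03945 (2024).

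[2] J. Huang, H. Wang, H. Yang, Int-Deep: A deep learning initialized iterative method for nonlinear problems, J. Comput. Phys. 419 (2020) 109675.

[3] J. Aghili, E. Franck, R. Hild, V. Michel-Dansac, V. Vigon, Accelerating the convergence of Newton's method for nonlinear elliptic PDEs using Fourier neural operators, arXiv:2403.03021 (2024).

[4] J. Oh, Y. Lee, J. Darbon, G. E. Karniadakis, Spectrally safe neural operator warm-starts for large-scale Newton solvers, arXiv:2606.21828 (2026).

[5] E. L. Allgower, K. Böhmer, F. A. Potra, W. C. Rheinboldt, A mesh-independence principle for operator equations and their discretizations, SIAM J. Numer. Anal. 23 (1986) 160–169.

[6] S. Bose, H. Hilmarsson, D. Suri, Newton's Lantern: A reinforcement learning framework for finetuning AC power flow warm start models, arXiv:2605.11102 (2026).

[7] V. I. Petviashvili, Equation of an extraordinary soliton, Sov. J. Plasma Phys. 2 (1976) 257–258.

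[8] D. E. Pelinovsky, Yu. A. Stepanyants, Convergence of Petviashvili's iteration method for numerical approximation of stationary solutions of nonlinear wave equations, SIAM J. Numer. Anal. 42 (2004) 1110–1127.

[9] D. Olson, S. Shukla, G. Simpson, D. Spirn, Petviashvilli's method for the Dirichlet problem, J. Sci. Comput. 66 (2016) 296–320; arXiv:1411.4153.

[10] W. Chen, C. Li, B. Ou, Classification of solutions for an integral equation, Comm. Pure Appl. Math. 59 (2006) 330–343.

[11] M. I. Weinstein, Modulational stability of ground states of nonlinear Schrödinger equations, SIAM J. Math. Anal. 16 (1985) 472–491.

[12] J. Milnor, Dynamics in One Complex Variable, 3rd ed., Princeton University Press, 2006.

[13] B. Gidas, W.-M. Ni, L. Nirenberg, Symmetry of positive solutions of nonlinear elliptic equations in $\mathbb R^n$, in: Mathematical Analysis and Applications, Part A, Academic Press, 1981, pp. 369–402.

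[14] M. K. Kwong, Uniqueness of positive solutions of $\Delta u-u+u^p=0$ in $\mathbb R^n$, Arch. Rational Mech. Anal. 105 (1989) 243–266.

[15] S.-M. Chang, S. Gustafson, K. Nakanishi, T.-P. Tsai, Spectra of linearized operators for NLS solitary waves, SIAM J. Math. Anal. 39 (2007) 1070–1111.

[16] X. Wang, B. Zeng, On concentration of positive bound states of nonlinear Schrödinger equations with competing potential functions, SIAM J. Math. Anal. 28 (1997) 633–655.
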